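# Conditions for convergence of the Full Alternate Jacobi Method in any update order and for all data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the Full Alternate Jacobi Method (FAJM) for edge-preserving reconstruction. Its original convergence theorem requires a synchronous array and lets the iterates accumulate on a continuum. We give conditions that remove both limitations. Pixels and weights may be updated in any order, with arbitrarily long waiting times, provided the usual positivity conditions of the Jacobi method hold. We prove that every bounded run then converges, for every data set, for four classes of estimators:

- a Baire-generic smooth estimator;
- Leclerc's estimator;
- power-law weights, except for finitely many exponents on each lattice;
- on scalar images, Cauchy's estimator and, if the observation operator is injective, that of Geman and McClure.

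Runs are bounded for coercive energies and for optical flow. The limit is stationary if every variable is updated infinitely often. For the last three classes we also obtain rates and show that the energy has finitely many stationary points. A three-pixel example shows that the Kurdyka–Łojasiewicz property does not suffice for convergence in arbitrary order.

**Key-words:** robust cost functions, alternate minimization, free steering, functional transcendence

## 1 Introduction

Restoring an image or estimating a motion field often amounts to minimizing the sum of a quadratic data term and a robust smoothness term. The robust term keeps edges sharp, but it makes the energy non-convex. The half-quadratic reformulation [10] attaches a weight to each pair of neighboring pixels, and the minimization alternates between pixels and weights.

To obtain a regular circuit, Mémin and Risset [15] proposed to refresh all the weights after each Jacobi sweep. Using Meyer's theorem [17], they showed for coercive energies that accumulation points are stationary, and that either the iterates converge or their accumulation points form a continuum.

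The second alternative has since been excluded for large classes of descent methods by the Kurdyka–Łojasiewicz (KL) inequality [1, 3]. This covers inexact half-quadratic schemes [22], and yields uniform length bounds for the gradient method [12]. The KL inequality is normally obtained by assuming that the energy is analytic or definable in an o-minimal structure. The deterministic block versions of this theory [7, 24] also require every variable to be updated within each time window of a fixed length.

This last requirement fails for an array whose parts run for data-dependent durations with no prior bound. Relaxation in a completely free order is classical for uniformly convex energies [19] and for projections onto subspaces [13]. We know of no such result for the non-convex energies considered here.

The purpose of this paper is to provide one. We show that, for the estimators listed above, no continuum of stationary points exists, even after some variables have been frozen at arbitrary values. This holds for *all* data, whereas the usual non-degeneracy results concern almost all data [9]. We deduce that a displacement of given size costs a definite amount of energy, however many steps it takes. The result for generic estimators assumes no KL inequality, so it also enlarges the known range of convergence of the synchronous method.

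The paper is organized as follows. Section 2 presents the model and the algorithm. Section 3 states the theorem, gives a counterexample, and discusses image restoration and optical flow. The proof is in the appendix.

## 2 Robust regularization and its minimization

Let $S$ be a set of $n\ge2$ sites and $\mathcal C$ a set of two-site cliques forming a connected graph. The unknown is $w=(w_s)_{s\in S}$, with $w_s\in\mathbb R^p$. We consider

$$H(w)=\tfrac12\|\kappa w-f\|^2+\tfrac12\sum_{e\in\mathcal C}\phi(u_e(w)),\qquad u_{\langle s,r\rangle}(w)=\|w_s-w_r\|^2. \tag{1}$$

Here $\kappa w=\sum_s\kappa_sw_s$ is linear and $\rho(t)=\phi(t^2)$ is the robust estimator. The regularization parameter and the scale of the estimator have been absorbed by rescaling $w$, $\kappa$ and $f$. This changes neither the algorithm nor any hypothesis below.

We assume throughout the rank condition

**(R)** no non-zero constant field belongs to $\ker\kappa$.

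We call $\kappa$ *pointwise* if $\kappa_s^T\kappa_r=0$ for $s\ne r$. This is the case in denoising, inpainting and optical flow.

### 2.1 Half-quadratic form of the energy

The weight function $\beta=\phi'$ is assumed *admissible*: it is $C^1$ on $[0,\infty)$, with $\beta>0$, $\beta'<0$ and $\beta(\infty)=0$. Leclerc's estimator has $\beta(u)=e^{-u}$. The power laws $\beta(u)=(1+u)^{-\gamma}$, $\gamma>0$, include Cauchy's estimator ($\gamma=1$) and that of Geman and McClure ($\gamma=2$).

Each clique stores a number $\xi_e\ge0$ and carries the weight $y_e=\beta(\xi_e)$. The state is $x=(w,\xi)$, and the half-quadratic energy is

$$E(x)=\tfrac12\|\kappa w-f\|^2+\tfrac12\sum_e\big[\phi(\xi_e)+\beta(\xi_e)(u_e(w)-\xi_e)\big].$$

By concavity, $E(w,\xi)\ge H(w)=E(w,u(w))$. Put $b=\kappa^Tf$, and define the symmetric matrix $A(y)$ by $v^TA(y)v=\|\kappa v\|^2+\sum_ey_eu_e(v)$. Then

$$\nabla_wE=A(y)w-b,\qquad \partial_{\xi_e}E=\tfrac12\beta'(\xi_e)\,(u_e(w)-\xi_e). \tag{2}$$

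Condition (R) says exactly that $A(y)$ is positive definite for positive weights. We write $D(y)$ for its block diagonal part, with $p\times p$ blocks $D_s(y)$.

### 2.2 Definition of the freely scheduled minimization

Fix $\theta\in(0,1]$. A *schedule* is any sequence of sets $S_k\subset S$ and $\mathcal C_k\subset\mathcal C$ of *active* sites and cliques. A *run* starts from any $x^0$ and performs two half-steps at each time $k$:

$$\begin{aligned}
w_s^{k+1}&=w_s^k-\theta D_s(y^k)^{-1}\big(A(y^k)w^k-b\big)_s &&(s\in S_k),\\
\xi_e^{k+1}&=u_e(w^{k+1}) &&(e\in\mathcal C_k).
\end{aligned}\tag{3}$$

Inactive variables keep their values. An active site reads current pixel values, but the weights it uses may be arbitrarily old.

FAJM is the case $\theta=1$, $S_k=S$, $\mathcal C_k=\mathcal C$. Iteratively reweighted least squares with any numbers of inner Jacobi sweeps, Gauss–Seidel relaxation and partitioned arrays correspond to other schedules.

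A schedule is *stable* if, for all $k$ and all positive $y$, the matrix $\frac2\theta D(y)-A(y)$ is positive definite on fields supported in $S_k$. For FAJM this is the Jacobi condition invoked in [15]. It is automatic in three situations:

- Each $S_k$ has at most one site.
- $\theta<2/n$, since $A\preceq nD$.
- $\kappa$ is pointwise. Indeed, in that case
$$v^T(2D-A)v=\sum_s\|\kappa_sv_s\|^2+\sum_{\langle s,r\rangle}y_{sr}\|v_s+v_r\|^2.$$
If this vanishes, then $v_s=\pm v_0$ and $\kappa_sv_0=0$ for all $s$, so $v_0=0$ by (R).

A schedule is *fair* if every site and every clique is active infinitely often. Time then splits into *rounds* $[k_j,k_{j+1})$, with $k_0=0$: these are the shortest consecutive intervals in which every site and clique is active at least once. Their lengths need not be bounded.

## 3 Convergence under free scheduling

### 3.1 Main result

Let $|\cdot|$ be the maximum norm and $X_R=\{(w,\xi):\xi\ge0,\ |(w,\xi)|\le R\}$. A *continuum* is a compact connected set with more than one point. For $1\le r\le\infty$, the admissible $C^r$ weight functions form a Baire space in the Whitney $C^r$ topology [11].

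We consider four cases.

- **(a)** $\beta$ belongs to the set $\mathcal G$ of Lemma 3. This set is residual, hence dense, for every $r$. It does not depend on the graph, on $p$, on $\kappa$ or on $f$.
- **(b)** $\beta(u)=e^{-u}$.
- **(c)** $\beta(u)=(1+u)^{-\gamma}$, where $\gamma>0$ lies outside a finite set of algebraic numbers depending only on the graph and on $p$. This set is defined in the proof of Proposition 1.
- **(d)** $p=1$ and $\beta(u)=(1+u)^{-\gamma}$, where either $\gamma=1$, or $\gamma>0$ is rational and $\kappa$ is injective.

**Theorem 1** *Assume (R) and one of (a)–(d), and consider runs of (3) with stable schedules.*

1. *For every $f$, the stationary set of $H$ contains no continuum. In cases (b)–(d) it is finite.*
2. *For every $R$ there is a non-decreasing function $\omega$, with $\omega(0^+)=0$, such that*
$$|x^l-x^k|\le\omega\big(E(x^k)-E(x^l)\big)\qquad(k\le l) \tag{4}$$
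*for all $|f|\le R$, all stable schedules and all runs contained in $X_R$. In cases (b)–(d) one can take $\omega(t)=Ct^\mu$ with $0<\mu\le\frac12$.*
3. *Every bounded run converges. If the schedule is fair, $\lim w^k$ is a stationary point of $H$. All runs are bounded when $H$ is coercive or $\kappa$ is pointwise.*
4. *In cases (b)–(d), after $j$ rounds, a bounded fair run stays within $O(j^{-\nu})$ of its limit, for some $\nu>0$. If moreover $\kappa$ is injective, this improves to $O(\lambda^j)$, for some $\lambda<1$, whenever $f$ lies outside a Lebesgue null set that is independent of the schedule and of $x^0$.*

By (R), $H$ is coercive if $\kappa$ is injective or $\rho$ is unbounded.

### 3.2 Example of a non-convergent run

Some restriction on the estimator is necessary, and the KL property is not the right one. The following example is in the spirit of Powell's cycling examples [20].

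Take a chain of three sites, with $p=1$, $\kappa=I$, $\theta=1$, $f=(9,0,10)$, and

$$\beta(t^2)=\begin{cases}\frac32-\frac{2}{27}t^2,&0\le t\le3,\\ \frac4t-\frac12,&3\le t\le7,\\ \frac1{14}(7/t)^8,&t\ge7.\end{cases}$$

This function is admissible. The energy $H$ is $C^2$, coercive and semi-algebraic, so it has the KL property. We keep $\xi=u(w)$ at all times and update one site per step. *We construct a fair schedule for which the run does not converge and has no stationary accumulation point.*

Write $w=(8+a,\,z,\,8+c)$, with $|a|,|c|\le0.1$ and $1.5\le z\le4.5$. Both differences $w_1-w_2$ and $w_3-w_2$ lie in $[3,7]$, so

$$\partial_1H=\tfrac12(a+z-2),\qquad \partial_2H=g:=\tfrac12(a+c),\qquad \partial_3H=\tfrac12(c+z-4).$$

An update of site 2 leaves $g$ unchanged and replaces $z$ by $z-g/D_2$, where $1\le D_2\le3$. An update of site 1 or site 3 replaces $g$ by, respectively,

$$h_1(z)=g-\frac{a+z-2}{4D_1},\qquad h_3(z)=g-\frac{c+z-4}{4D_3}.$$

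For $i=1,3$ we have $1/D_i=2t/(t+8)$ with $t=w_i-z$. This lies in $[\frac12,1]$ and is $\frac17$-Lipschitz in $z$. Hence $h_1$ and $h_3$ are $\frac12$-Lipschitz.

Start from $z=3$ and $a=c=0.01$. Whenever $0<g\le0.01$ and $z\ge3$, update site 2 repeatedly, so that $z$ decreases by steps between $g/3$ and $g$. We have $h_1<0$ for $z\ge2.2$ and $h_1>0$ for $z\le1.9$. Stop at the first iterate whose successor would have $h_1\ge0$. There, $1.9<z<2.21$ and $-g/2\le h_1(z)<0$. Now update site 1. This reverses the sign of $g$, at least halves $|g|$, and changes $a$ by at most three times the old value of $|g|$.

When $g<0$, proceed symmetrically: move $z$ up into $(3.79,4.1)$ and update site 3.

The total change of $a$ and $c$ is at most $0.06$, so the construction continues for ever. The variable $z$ keeps crossing $[2.21,3.79]$, and $\partial_1H-\partial_3H\ge0.9$ throughout. This proves the claim.

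### 3.3 Results for the two applications

**Image restoration.** Here $p=1$ and $\kappa=I$. Every schedule is stable and every run is bounded. Both estimators used in [15] fall under (d). For every image, all parameter values and every fair schedule, the iterates converge to one of finitely many stationary points.

**Optical flow estimation.** Here $p=2$ and $\kappa$ is pointwise. Condition (R) means that the spatial image gradients span $\mathbb R^2$. Again every schedule is stable and every run is bounded, although $H$ is not coercive when $\rho$ is bounded. Cases (a), (b) and (c) apply.

We do not know whether $\gamma=1$ or $\gamma=2$ is exceptional in (c) when $p\ge2$. For these exponents, convergence still holds when the rounds have bounded length, and in particular for FAJM itself. This follows from Lemmas 1 and 2 below and the classical argument of [1].

## 4 Conclusion

For generic estimators and for the explicit cases (b)–(d), the continuum allowed by the original theorem never occurs. Bounded runs converge under every stable schedule, so a designer may partition the array and refresh the weights without bounding any waiting time.

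Several questions remain. The constants in Theorem 1 are not explicit and depend on the image size. The limit is not shown to be a local minimum. Delays in the transmission of pixel values are not covered. Finally, free scheduling remains open for the Cauchy and Geman–McClure estimators on vector fields, and for the latter on scalar fields when $\kappa$ is not injective.

## A Convergence proof

Lemmas 1 and 2 give descent and boundedness. Proposition 1 excludes continua of partially stationary points. Proposition 2 turns this into a lower bound on the cost of any motion. We number the scalar coordinates of $x$ from $1$ to $N=pn+|\mathcal C|$.

### A.1 Descent and boundedness

**Lemma 1** *For every $R$ there are $c,C>0$, independent of $f$ and of the stable schedule, with the following property. Each half-step $x\to x'$ in $X_R$ satisfies*
$$E(x)-E(x')\ge c|x'-x|^2,$$
*and $|\partial_iE|\le C|x'-x|$ on the segment $[x,x']$ for every active coordinate $i$.*

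**proof** For a pixel half-step put $v=w'-w$. On active sites, $\nabla_{w_s}E(x)=-D_sv_s/\theta$. Since $E$ is quadratic in $w$,
$$E(x)-E(x')=\tfrac12v^T\big(\tfrac2\theta D-A\big)v.$$
The weights range over a compact set of positive vectors, and there are finitely many possible active sets. Stability therefore gives the first bound. On the segment, the gradient at an active site is $-D_sv_s/\theta+t(Av)_s$ with $0\le t\le1$, which gives the second.

Refreshing a clique $e$ lowers $E$ by
$$\tfrac12\big[\phi(\xi_e)+\beta(\xi_e)(u_e-\xi_e)-\phi(u_e)\big]\ge\tfrac14\min_{[0,R]}|\beta'|\;(u_e-\xi_e)^2 .$$
The derivative bound follows from (2). ∎

In particular $E$ is non-increasing along every run with a stable schedule.

**Theorem 2 (Meshulam [16])** *In a Euclidean space, any sequence generated by successive orthogonal projections onto members of a finite family of affine subspaces is bounded.*

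**Lemma 2** *If $H$ is coercive or $\kappa$ is pointwise, every run with a stable schedule is bounded.*

**proof** It suffices to bound $w^k$. The coercive case follows from $H(w^k)\le E(x^0)$.

Let $\kappa$ be pointwise. Put $\Delta_s=\kappa_s^T\kappa_s$ and choose $\zeta_s$ with $\Delta_s\zeta_s=\kappa_s^Tf$. Let $d_s=\sum_ry_{sr}$ and $\bar w_s=d_s^{-1}\sum_ry_{sr}w_r$, the sums running over the neighbors of $s$. The update reads
$$w_s'=(1-\theta)w_s+\theta\big[\zeta_s+d_s(\Delta_s+d_sI)^{-1}(\bar w_s-\zeta_s)\big].$$
In a fixed orthonormal eigenbasis of $\Delta_s$, the matrix $d_s(\Delta_s+d_sI)^{-1}$ is diagonal with entries in $[0,1]$. It is thus a convex combination of the $2^p$ coordinate projections. So the bracket is a convex combination of projections of $\bar w_s$ onto members of a fixed finite family of affine subspaces of $\mathbb R^p$.

Let $P$ range over the finite compositions of these projections, including the identity. Each satisfies $\|Pv-P0\|\le\|v\|$. If $\|P0\|$ were unbounded, concatenating suitable compositions would contradict Theorem 2. Hence the convex hull of all points $Pw_s^0$ is bounded. It is invariant under the projections, because they are affine. By induction it contains every $w_s^k$. ∎

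### A.2 Partially stationary sets

Given $T\subset\{1,\dots,N\}$ and frozen values $(\bar x_i)_{i\in T}$, the corresponding *partially stationary set* is
$$\Sigma=\{x:\ x_i=\bar x_i\ (i\in T),\quad \partial_iE(x)=0\ (i\notin T)\}.$$
Coordinates outside $T$ are called *free*. Every principal submatrix of $A(y)$ is invertible, so (2) gives, on $\Sigma$,

$$w=W(y),\qquad \xi_e=u_e(W(y))\quad\text{for free }\xi_e. \tag{5}$$

Here $W$ is a rational map, regular for positive $y$. Its coefficients lie in the field generated by the entries of $\kappa$, $f$ and $\bar x$. In particular, a point of $\Sigma$ is determined by $\xi$.

Expressing a stationary point through its weights is the ridgeline device of Ray and Lindsay [21]. Améndola and Rodriguez [2] recently used ridgelines to prove that Gaussian mixtures have finitely many modes, and case (b) is a counterpart of their result. The next lemma is a form of multijet transversality, close to the generic transcendence condition of Le Gal [14].

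**Lemma 3** *Let $\mathcal G$ be the set of admissible $\beta$ such that, for every $m$ and all distinct $t_1,\dots,t_m>0$,*
$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(t_j,\beta(t_j),\beta'(t_j):1\le j\le m\big)\ge2m. \tag{6}$$
*For each $1\le r\le\infty$, the $C^r$ members of $\mathcal G$ form a residual subset of the admissible $C^r$ functions.*

**proof** If (6) fails, the point $J_\beta(t)=(t_j,\beta(t_j),\beta'(t_j))_{j\le m}$ lies in an algebraic set $V\subset\mathbb R^{3m}$, defined over $\mathbb Q$, of dimension less than $2m$. There are countably many such sets. The tuples of distinct positive numbers form a countable union of compact boxes $Q$. It therefore suffices to show that the condition $J_\beta(Q)\cap V=\emptyset$ is open and dense. Openness follows from compactness.

For density, note that small perturbations supported in a fixed compact interval preserve admissibility. We may thus assume that $\beta$ is smooth near a compact interval $I\subset(0,\infty)$ containing all coordinates of points of $Q$. Let $P$ range over the polynomials of degree less than $2m$. By Hermite interpolation, $(t,P)\mapsto J_{\beta+P}(t)$ is a diffeomorphism onto an open set, for $t$ near $Q$. The preimage of $V$ is then a finite union of manifolds of dimension less than $2m$. Its projection on the space of polynomials has measure zero.

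Choose an arbitrarily small $P$ outside this projection. Replace $\beta$ by $\beta+\chi P$, where $\chi$ is a fixed smooth cut-off equal to $1$ near $I$. ∎

**Theorem 3 (Ax [4])** *Let $a_1,\dots,a_d$, $d\ge1$, be analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(a_1,\dots,a_d,e^{a_1},\dots,e^{a_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

We also use two standard facts. A real analytic set with a non-isolated point contains a non-constant analytic arc [6]. The real field with exponentiation, $\mathbb R_{\exp}$, is o-minimal [23]: its definable subsets of $\mathbb R$ are finite unions of points and intervals, and its discrete definable sets are finite [8].

**Proposition 1** *In cases (a)–(d), no partially stationary set contains a continuum, whatever $f$ is. In cases (b)–(d), all these sets are finite.*

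**proof** *Case (a).* Suppose that $\Sigma$ contains a continuum. Consider the finitely many relations "$\xi_e$ is constant" and "$\xi_e=\xi_{e'}$". Choose a continuum $\Omega\subset\Sigma$ on which as many of them as possible hold identically.

Let $t_1,\dots,t_d$ be the distinct non-constant functions among the $\xi_e|_\Omega$. They are free coordinates. By (5), $t=(t_1,\dots,t_d)$ is injective on $\Omega$, so $d\ge1$, and
$$t=U\big(\beta(t_1),\dots,\beta(t_d)\big)\quad\text{on }\Omega.$$
Here $U$ is rational over a finitely generated field $F\subset\mathbb R$, in which we include the constant weights.

No point of $\Omega$ is isolated. Wherever all $t_j$ are positive, the inverse function theorem therefore forces
$$\det\big[I-U'(\beta(t))\operatorname{diag}(\beta'(t_j))\big]=0.$$
This is a polynomial relation among the $\beta'(t_j)$ over $F(\beta(t))$. It is non-trivial because its constant term is $1$. Also $t_j\in F(\beta(t))$. At such a point, the $3d$ numbers $t_j,\beta(t_j),\beta'(t_j)$ thus have transcendence degree at most $2d-1$ over $F$.

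Every non-empty open subset of a continuum contains a continuum [18, Ch. V]. By the choice of $\Omega$, the closed sets $\{t_i=\text{const}\}$ and $\{t_i=t_j\}$, $i\ne j$, are therefore nowhere dense in $\Omega$. For any $M$, we can then pick $M$ points of $\Omega$ successively so that all $Md$ values of the $t_j$ are distinct and positive. Now (6) gives
$$2Md\le\operatorname{trdeg}_{\mathbb Q}F+M(2d-1),$$
which is false for large $M$.

*Case (b).* Suppose that $\Sigma$ contains a non-constant analytic arc. Along it, choose among the functions $-\xi_e$ a basis $a_1,\dots,a_d$ of their $\mathbb Q$-span modulo constants. By (5), $d\ge1$. Each $y_e=e^{-\xi_e}$ is algebraic over $\mathbb C(e^{a_1},\dots,e^{a_d})$, and each $a_i$ belongs to $\mathbb C(y)$ by (5). The field in Theorem 3 then has transcendence degree at most $d$, a contradiction. So $\Sigma$ is discrete. Being definable in $\mathbb R_{\exp}$, it is finite.

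*Case (c).* First let $\gamma$ be transcendental, and suppose again that $\Sigma$ contains a non-constant analytic arc. Put $a_e=\log(1+\xi_e)$. Working modulo constants, let $V$ be the $\mathbb Q$-span of the $a_e$, let $d=\dim_{\mathbb Q}V\ge1$, and let $h$ be the dimension of their real span.

We have $y_e=e^{-\gamma a_e}$, so $\operatorname{trdeg}_{\mathbb C}\mathbb C(y)\le d$. By (5), $e^{a_e}=1+\xi_e$ belongs to $\mathbb C(y)$. The field generated over $\mathbb C$ by all $a_e$, $e^{a_e}$ and $e^{-\gamma a_e}$ thus has transcendence degree at most $d+h$. Apply Theorem 3 to a basis of $V+\gamma V$ chosen among the $a_e$ and $-\gamma a_e$. This gives

$$\dim_{\mathbb Q}(V+\gamma V)\le d+h-1. \tag{7}$$

We contradict (7) by a dimension count of the kind used in [5]. Put $V_j=V+\gamma V+\dots+\gamma^jV$. Multiplication by $\gamma$ maps $V_j/V_{j-1}$ onto $V_{j+1}/V_j$. Hence (7) implies $\dim_{\mathbb Q}V_j\le d+j(h-1)$. On the other hand, take $v_1,\dots,v_h\in V$ independent over $\mathbb R$. Since $\gamma$ is transcendental, the vectors $\gamma^iv_l$ are independent over $\mathbb Q$. So $\dim_{\mathbb Q}V_j\ge(j+1)h$, a contradiction for large $j$.

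Now fix the graph and $p$. Call $\gamma>0$ *exceptional* if $\Sigma$ has a non-isolated point for some $\kappa$ satisfying (R) and some $f$, $T$, $\bar x$. Only $\kappa^T\kappa$ and $\kappa^Tf$ enter the equations, so this condition involves finitely many real parameters and is definable in $\mathbb R_{\exp}$. The exceptional set contains no transcendental number, hence no interval. It is therefore a finite set of algebraic numbers. For every other $\gamma$, each $\Sigma$ is discrete and definable, hence finite.

*Case (d).* Here $\Sigma$ is semi-algebraic. If it is infinite, it contains a non-constant analytic arc whose coordinates are algebraic functions. The field $w$ is non-constant on this arc, since it determines the free $\xi_e$. The functions $w_s$ and $y_e$ generate over $\mathbb C$ the function field of a compact Riemann surface, on which $w$ must have a pole. In a local coordinate $\tau$ at this pole, write
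$$w=\pi(\tau)+O(1),\qquad\pi(\tau)=\sum_{j=1}^mv_j\tau^{-j},\qquad v_m\ne0.$$
The vectors $v_j\in\mathbb C^n$ vanish on frozen sites.

For $e=\langle s,r\rangle$, put $\delta_e(v)=v_s-v_r$. Stationarity is an algebraic identity, so it holds on the whole surface. For every $v\in\mathbb C^n$ vanishing on frozen sites,

$$(\kappa v)^T(\kappa w-f)+\sum_ey_e\,\delta_e(w)\,\delta_e(v)=0. \tag{8}$$

Split the cliques into three classes.

- $\mathcal C^0$: $\xi_e$ is frozen. Then $y_e$ is a positive constant.
- $\mathcal C^1$: $\xi_e$ is free and $\delta_e(w)$ has no pole at $\tau=0$. Then $\delta_e(v_j)=0$ for all $j$. The same holds for the complex conjugates $\bar v_j$.
- $\mathcal C^2$: $\xi_e$ is free and $\delta_e(w)$ has a pole, of order $m_e\ge1$. Write $\gamma=g/h$ with positive integers $g,h$. The identity $y_e^h(1+\delta_e(w)^2)^g=1$ shows that $y_e$ vanishes at $\tau=0$.

Take $v=\bar v_m$ in (8). The terms of $\mathcal C^1$ vanish identically, and those of $\mathcal C^2$ have pole order less than $m$. The coefficient of $\tau^{-m}$ gives, for $j=m$,

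$$\|\kappa v_j\|^2+\sum_{e\in\mathcal C^0}y_e|\delta_e(v_j)|^2=0, \tag{9}$$

with the Hermitian norm. This is impossible if $\kappa$ is injective.

Finally let $\gamma=1$, with any $\kappa$ satisfying (R). For $e\in\mathcal C^2$, the function $y_e\delta_e(w)=\delta_e(w)/(1+\delta_e(w)^2)$ is regular at $\tau=0$. Taking $v=\bar v_j$ and the coefficient of $\tau^{-j}$ now gives (9) for every $j$. So all $v_j$ are annihilated by $\kappa$ and by $\delta_e$ for $e\in\mathcal C^0\cup\mathcal C^1$. With $v=\pi'(\tau)$, equation (8) becomes
$$0=\sum_{e\in\mathcal C^2}\frac{\delta_e(w)\,\delta_e(\pi')}{1+\delta_e(w)^2}=-\frac1\tau\sum_{e\in\mathcal C^2}m_e+O(1).$$
Hence $\mathcal C^2$ is empty. The real and imaginary parts of $v_m$ are then constant fields in $\ker\kappa$, which contradicts (R). ∎

### A.3 Work along a path

Define the *work* of a finite polygonal path $Y$ by
$$\mathcal W(Y)=\sum_{i=1}^N\int_Y|\partial_iE|\,|dx_i|.$$
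Diameters are taken in the maximum norm, and $\operatorname{osc}_Y$ denotes the maximum minus the minimum on $Y$.

**Proposition 2** *Assume one of (a)–(d) and fix $R$. For every $d>0$ there is $\varepsilon(d)>0$ such that, for all $|f|\le R$, every polygonal path in $X_R$ of diameter at least $d$ has work at least $\varepsilon(d)$. In cases (b)–(d) one can take $\varepsilon(d)=c\,d^{1/\mu}$ with $0<\mu\le\frac12$.*

**proof** We may assume $d\le2R$.

*Step 1: no large path is almost partially stationary.* For $T\subset\{1,\dots,N\}$, put
$$\eta_T(Y)=\max\Big\{\max_{i\in T}\operatorname{osc}_Yx_i,\ \max_{i\notin T}\max_Y|\partial_iE|\Big\}.$$
We claim that there is $\eta(d)>0$ such that

$$\operatorname{diam}Y\ge d\ \Longrightarrow\ \eta_T(Y)\ge\eta(d)\quad\text{for all }T\text{ and all }|f|\le R. \tag{10}$$

Otherwise there are, for some fixed $T$, paths of diameter at least $d$ and data for which $\eta_T\to0$. Along a subsequence, the data converge and the paths converge in the Hausdorff metric. The limit is a continuum contained in a partially stationary set. This contradicts Proposition 1.

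In cases (b)–(d), $E$ is analytic in $(x,f)$ near the compact set under consideration. The finite sets $\Sigma\cap X_R$ are the fibers of finitely many compact semi-analytic families. Their cardinalities therefore have a common bound $M\ge1$ [6, 8]. For $z^0,\dots,z^M\in X_R$ and $|f|\le R$, set
$$F_1=\sum_{j=0}^M\Big[\sum_{i\in T}(z_i^j-z_i^0)^2+\sum_{i\notin T}\partial_iE(z^j)^2\Big],\qquad F_2=\prod_{j<l}\|z^j-z^l\|^2.$$
If $F_1=0$, all $M+1$ points lie in one set $\Sigma\cap X_R$. Two of them coincide, so $F_2=0$. For analytic functions on a compact box, such an inclusion of zero sets implies $F_1\ge cF_2^{L}$ for some $c,L>0$, by Łojasiewicz's inequality [6, §6].

A path of diameter at least $d$ contains $M+1$ points at mutual distances at least $d/M$. At these points $F_1\le N(M+1)\eta_T(Y)^2$. So (10) holds with $\eta(d)=c\,d^q$ for some $q\ge1$.

*Step 2: freezing the coordinates one at a time.* Put $d_0=d$. Given $d_j$, choose
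$$0<d_{j+1}\le\tfrac12\min\{d_j,\eta(d_j)\}$$
so small that each $\partial_iE$ varies by at most $\eta(d_j)/2$ between points of $X_R$ at distance at most $d_{j+1}$. By (2), this choice can be made independently of $f$. We show that $\varepsilon(d)=d_N^2$ works.

Suppose that $\operatorname{diam}Y\ge d$ and $\mathcal W(Y)<d_N^2$. We construct nested subpaths $Y_j$ and sets $T_j$ of $j$ coordinates such that
$$\operatorname{diam}Y_j\ge d_j,\qquad|\partial_iE|\ge d_j\ \text{ on }Y_j\ \text{ for }i\in T_j.$$
Start with $Y_0=Y$ and $T_0=\emptyset$. At any stage, the definition of the work gives

$$\operatorname{osc}_{Y_j}x_i\le\mathcal W(Y)/d_j<d_N\qquad(i\in T_j). \tag{11}$$

Let $j<N$. Since $d_N<\eta(d_j)$, (10) and (11) provide an index $i\notin T_j$ and a point $z\in Y_j$ with $|\partial_iE(z)|\ge\eta(d_j)$. Some point of $Y_j$ is at distance at least $d_j/2$ from $z$. Follow $Y_j$ from $z$ toward that point, forward or backward, until the distance from $z$ first equals $d_{j+1}$. Call this subpath $Y_{j+1}$. On it, $|\partial_iE|\ge\eta(d_j)/2\ge d_{j+1}$, so we may take $T_{j+1}=T_j\cup\{i\}$.

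At $j=N$, inequality (11) holds for every coordinate. This contradicts $\operatorname{diam}Y_N\ge d_N$.

In cases (b)–(d), $\nabla E$ is Lipschitz on $X_R$ and we can take $d_{j+1}=c'd_j^q$. This gives $\mu=1/(2q^N)$. ∎

### A.4 Proof of Theorem 1

*Part 1.* By (2), the map $w\mapsto(w,u(w))$ identifies the stationary set of $H$ with the partially stationary set for $T=\emptyset$. Apply Proposition 1.

*Part 2.* Join the successive half-steps from $x^k$ to $x^l$ by segments. They form a path $Y$ in the box $X_R$. Only active coordinates move, so by Lemma 1 the work of a segment $[x,x']$ is at most $NC|x'-x|^2\le C'(E(x)-E(x'))$. Summing gives
$$\mathcal W(Y)\le C'\big(E(x^k)-E(x^l)\big).$$
Let $\omega(t)$ be the supremum, over $|f|\le R$, of the diameters of polygonal paths in $X_R$ with work at most $C't$. Proposition 2 gives the stated properties of $\omega$, and

$$\operatorname{diam}Y\le\omega\big(E(x^k)-E(x^l)\big). \tag{12}$$

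This implies (4), which is a non-convex analogue of the inequality for products of projections studied in [13].

*Part 3.* The sequence $E(x^k)$ is non-increasing and bounded below. By (4), a bounded run is a Cauchy sequence. Let $x^*=(w^*,\xi^*)$ be its limit. If coordinate $i$ is active infinitely often, Lemma 1 gives $\partial_iE(x^*)=0$. For a fair schedule, (2) then yields $\xi^*=u(w^*)$ and $\nabla H(w^*)=0$. The boundedness statement is Lemma 2.

*Part 4.* Put $e_j=E(x^{k_j})-E(x^*)\ge0$. By (4),

$$|x^k-x^*|\le Ce_j^\mu\qquad(k\ge k_j), \tag{13}$$

so we may assume that all $e_j$ are positive. By (12), the path of round $j$ has diameter at most $C(e_j-e_{j+1})^\mu$. Each coordinate is active during this round. Lemma 1 and the Lipschitz continuity of $\nabla E$ therefore give

$$|\nabla E(x^{k_j})|\le C(e_j-e_{j+1})^\mu. \tag{14}$$

The Łojasiewicz gradient inequality [6, §6] states that $|E-E(x^*)|^\vartheta\le C|\nabla E|$ near $x^*$, for some $\vartheta\in(0,1)$. For large $j$ it follows that $e_j-e_{j+1}\ge c\,e_j^{1/\mu}$. By convexity, $e_j^{1-1/\mu}$ then increases by at least a fixed amount in each round. So $e_j=O(j^{-\mu/(1-\mu)})$, and (13) gives the polynomial rate.

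Now let $\kappa$ be injective. The Hessian of $E$ at $(w,u(w))$ is analytic in $w$ and independent of $f$. At $w=0$ it is block diagonal, with blocks $A(\beta(0),\dots,\beta(0))$ and $-\frac12\beta'(0)I$, so it is positive definite. Hence the set $Z$ of fields $w$ at which some principal minor vanishes is null.

A stationary point satisfies $\kappa^Tf=\Psi(w)$, where $\Psi(w)=A(\beta(u(w)))w$. The set $\Psi(Z)$ is null because $\Psi$ is smooth. Since $\kappa^T$ is onto, the set $\{f:\kappa^Tf\in\Psi(Z)\}$ is null too.

For every other $f$, all principal minors of $\nabla^2E(x^*)$ are non-zero. Each map
$$x\mapsto\big((x_i)_{i\in T},\,(\partial_iE(x))_{i\notin T}\big)$$
is then bi-Lipschitz on a small box around $x^*$. In this box, (10) holds with $\eta(d)=cd$, and Step 2 of Proposition 2 gives $\mu=\frac12$ for the tail of the run. As the Hessian is invertible, (14) yields, for large $j$,
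$$e_j\le C_1|x^{k_j}-x^*|^2\le C_2|\nabla E(x^{k_j})|^2\le C_3(e_j-e_{j+1}).$$
Thus $e_j$ decreases geometrically, and (13) concludes the proof. ∎
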